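\documentclass[11pt, a4paper]{amsart}

\usepackage[margin=0.75in]{geometry}
\usepackage{amsfonts, amssymb, amsthm, amsmath, mathtools}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\mc}{\mathcal}
\newcommand{\bs}{\boldsymbol}
\newcommand{\dpair}[2]{\langle#1,#2\rangle}
\newcommand{\id}{\operatorname{id}}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Umin}{U^{\min}}

\begin{document}

\title[Singular Value Decomposition in Sobolev Spaces: Thresholds and Rates]
{Singular Value Decomposition in Sobolev Spaces:\\ Sharp Thresholds and Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The truncated higher-order singular value decomposition (HOSVD) of a function is computed in $L^2$, while its error is often needed in another norm. Ali and Nouy studied the $H^1$-error under a summability hypothesis on the singular functions. We determine the behavior of the truncation in the Sobolev spaces $H^{s,p}$ on the cube $(0,1)^d$, $d\geq2$. Let $1<p,q<\infty$, $t\geq 0$ and $s>d(1/p-1/2)_+$. The truncations of every $u\in H^{s,p}$ converge in $H^{t,q}$ if and only if
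\[
s-t\geq (d-1)\left(\tfrac1p-\tfrac12\right)_+ +(d-1)\left(\tfrac12-\tfrac1q\right)_+ +\left(\tfrac1p-\tfrac1q\right)_+ .
\]
Throughout this range we find the exact order of the worst-case error at Tucker rank $(r,\ldots,r)$. For sufficiently large $s$ we also find it in the maximum norm.

In $H^1$ we give an error bound with constant one that needs no hypothesis beyond $u\in H^1$. For $d\geq3$ we show that the estimator of Ali and Nouy bounds the error neither from above nor from below with constants independent of $u$.
\end{abstract}

\maketitle

\section{Introduction}
\subsection{Low-Rank Approximation}
A function of $d$ variables that is resolved by $n$ basis functions per variable has $n^d$ coefficients. Low-rank formats reduce this number by adapting the univariate functions to the function at hand. In the Tucker format one seeks
\[
u\approx\sum_{k_1=1}^{r_1}\cdots\sum_{k_d=1}^{r_d}a_{k_1,\ldots,k_d}\,\psi^1_{k_1}\otimes\cdots\otimes\psi^d_{k_d}
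\]
with ranks $r_j$ much smaller than $n$. See \cite{HB} for this and other formats.

The standard algorithms for finding such approximations rely on the inner product of $L^2$. The intended use of the approximation often dictates a different norm. An elliptic equation calls for $H^1$, a quasilinear one for $W^{1,p}$, and point evaluation for $L^\infty$. One therefore needs to know in which norms the $L^2$ construction converges, and how fast.

\subsection{The Singular Value Decomposition}
Let $\Omega=(0,1)^d$, $d\geq2$, and $u\in L^2(\Omega)$. Separating $x_j$ from the other variables gives a singular value decomposition (SVD)
\begin{align}\label{eq:svd}
u=\sum_{k}\sigma_k^j\,\psi_k^j\otimes\phi_k^j,\qquad 1\leq j\leq d.
\end{align}
The truncated HOSVD $u_{\bs r}$ is the $L^2$-orthogonal projection of $u$ onto the span of the products $\psi^1_{k_1}\otimes\cdots\otimes\psi^d_{k_d}$ with $k_j\leq r_j$, see \cite{DDV}. We write $u_r$ if $\bs r=(r,\ldots,r)$. For $d=2$ this is the ordinary truncated SVD.

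Our starting point is the work of Ali and Nouy \cite{AN1}, continued in \cite{AN2}. For $d=2$ they compute the $H^1$-error of $u_r$, provided that $\|u_r\|_{H^1}$ stays bounded \cite[Theorem 4.1]{AN1}. For general $d$, \cite[Theorem 4.4]{AN1} states convergence in $H^1$ and the equivalence of the error with the estimator
\begin{align}\label{eq:eta}
\eta_{\bs r}(u):=\Big(\sum_{j=1}^d\sum_{k>r_j}(\sigma_k^j)^2\|\psi_k^j\|_{H^1}^2\Big)^{1/2}.
\end{align}
The hypothesis of that theorem implies that the $H^1$- and $L^2$-norms are equivalent on the span of $\{\psi_k^j\}_k$. On the cube, Rellich's theorem then forces $u$ to have finite rank.

Several other works bear on the problem. Uschmajew \cite{Usch} proved that singular functions and best $L^2$-approximations inherit Sobolev regularity. Hackbusch \cite{Linf} showed that HOSVD truncation preserves $L^2$-based smoothness and derived $L^\infty$-bounds from the Gagliardo--Nirenberg inequality. For $d=2$, convergence and exact error formulas in stronger Hilbert norms are contained in results on proper orthogonal decomposition \cite{Singler, LS}. Rates in $L^2$ are given in \cite{GH}. The decay of singular values and the error of \emph{best} bilinear approximation in $L^q$ are classical subjects \cite{BS, Tem}. For $d=2$, uniform error bounds for positive definite kernels can be found in \cite{Tak}, and continuous kernels with divergent expansions in \cite{JT}. Outside the Hilbert scale, we know of no earlier determination of the range of convergence of the HOSVD, or of its exact rate.

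In this work we settle both questions for the Sobolev spaces $H^{s,p}(\Omega)$, which coincide with $W^{s,p}(\Omega)$ for integer $s$. We assume
\begin{align}\label{eq:standing}
1<p,q<\infty,\qquad t\geq0,\qquad s>d\left(\tfrac1p-\tfrac12\right)_+ ,
\end{align}
so that $H^{s,p}(\Omega)\subset L^2(\Omega)$. Define
\begin{equation}\label{eq:exponents}
\begin{gathered}
\bar s:=s-(d-1)\left(\tfrac1p-\tfrac12\right)_+,\qquad
\bar t:=t+(d-1)\left(\tfrac12-\tfrac1q\right)_+,\\
\rho:=\bar s+\tfrac12,\qquad \kappa:=\rho-\tfrac1p,\qquad \tau:=\bar t+\tfrac12-\tfrac1q,
\end{gathered}
\end{equation}
and
\begin{align}
\gamma&:=(d-1)\left(\tfrac1p-\tfrac12\right)_+ +(d-1)\left(\tfrac12-\tfrac1q\right)_+ +\left(\tfrac1p-\tfrac1q\right)_+,\label{eq:gamma}\\
\beta&:=\min\left\{\rho-\tau-\tfrac1q,\ \rho\left(1-\tfrac\tau\kappa\right)\right\}.\label{eq:beta}
\end{align}
Our main result, Theorem \ref{thm:main}, says that $u_r\to u$ in $H^{t,q}$ for all $u\in H^{s,p}$ if and only if $s-t\geq\gamma$. In that case the worst-case error over the unit ball of $H^{s,p}$ is of exact order $r^{-\beta}$. For example, when $p=q$ the truncation loses exactly $(d-1)|1/2-1/p|$ derivatives. If $\kappa>d/2$, the exact order in the maximum norm is $r^{-\rho(1-d/(2\kappa))}$. For $u\in H^s$ this improves on the order $r^{-(s-d/2)}$ given by the Gagliardo--Nirenberg argument.

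Section \ref{sec:prelim} collects the tools. Section \ref{sec:h1} treats $H^1$, where we replace \eqref{eq:eta} by a valid bound and settle a conjecture from \cite{AN1} on minimal subspaces. Section \ref{sec:main} contains the analysis in $H^{t,q}$ and the main theorem.

\section{Preliminaries}\label{sec:prelim}
All functions are real-valued. We write $\Omega_j=(0,1)$ for the range of $x_j$ and $\Omega_{[j]}=\bigtimes_{i\neq j}\Omega_i$. On any domain, $\|\cdot\|_0$ and $\dpair{\cdot}{\cdot}$ denote the norm and inner product of $L^2$, and $\|v\|_1^2=\|v\|_0^2+\|\nabla v\|_0^2$. The constants in $\lesssim$, $\gtrsim$ and $\sim$ may depend on $d$ and on the exponents, but not on the functions or the ranks.

\subsection{Tensors as Operators and Singular Value Decomposition}
An operator that acts in some of the variables is tacitly tensorized with the identity in the others. Operators acting in disjoint sets of variables commute.

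The matricisation $\mc M_j(u):L^2(\Omega_{[j]})\to L^2(\Omega_j)$ is the Hilbert--Schmidt operator with kernel $u$. Its SVD is \eqref{eq:svd}, where only positive singular values are listed. Beyond the rank we set $\sigma^j_k=0$. Let $P_j$ and $Q_j$ be the orthogonal projections onto the spans of $\{\psi_k^j\}_{k\leq r_j}$ in $L^2(\Omega_j)$ and of $\{\phi_k^j\}_{k\leq r_j}$ in $L^2(\Omega_{[j]})$. Then $P_ju=Q_ju$, and hence
\begin{align}\label{eq:flip}
u_{\bs r}=P_1\cdots P_du=\Pi_jQ_ju,\qquad \Pi_j:=\prod_{i\neq j}P_i .
\end{align}
If singular values repeat, $u_{\bs r}$ may depend on the choice of singular functions. Our upper bounds hold for every choice. The examples behind our lower bounds have unique truncations at the ranks used.

The operator $\Pi_jQ_j$ does not act in $x_j$. This is the mechanism behind the regularity results of \cite{Usch, Linf}, and it is convenient to name it.

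\begin{definition}[Domination]
We write $v\preceq u$ if for each $j$ there is a linear operator $R_j$ on $L^2(\Omega_{[j]})$ with $\|R_j\|\leq1$ and $v=R_ju$.
\end{definition}

By \eqref{eq:flip}, $u_{\bs r}\preceq u$. The truncated SVD with respect to any splitting of the variables into two groups is also dominated by $u$, since it can be written as a projection in either group. The relation $\preceq$ is transitive. It therefore covers all schemes made of successive SVD truncations, such as the sequentially truncated HOSVD and the tensor train SVD.

\begin{lemma}\label{lem:split}
Let $u\in L^2(\Omega)$ and $e=u-u_{\bs r}$.
\begin{enumerate}
\item[(i)] Let $A$ be a bounded operator from $L^2(\Omega_j)$ to $L^2(\Omega_j)$ or $L^2(\R)$, or let $A=\partial_j$ and $u\in H^1(\Omega)$. Then
\[
\|Ae\|_0^2\leq\sum_{i=1}^d\|A(u-P_iu)\|_0^2 .
\]
\item[(ii)] For every elementary tensor $z$ we have $|\dpair ez|\leq\|z\|_0\sum_{j}\sigma^j_{r_j+1}$.
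\end{enumerate}
\end{lemma}
\begin{proof}
(i) By \eqref{eq:flip},
\[
Ae=(\id-\Pi_j)Au+\Pi_j(\id-Q_j)Au,
\]
and the two terms are orthogonal. The $P_i$ are commuting orthogonal projections, so $\id-\Pi_j\leq\sum_{i\neq j}(\id-P_i)$. It remains to note that $(\id-P_i)Au=A(u-P_iu)$ for $i\neq j$ and $(\id-Q_j)Au=A(u-P_ju)$.

(ii) Telescoping gives $\dpair ez=\sum_j\dpair{u-P_ju}{P_1\cdots P_{j-1}z}$. Each $P_1\cdots P_{j-1}z$ is an elementary tensor of norm at most $\|z\|_0$, and $\mc M_j(u-P_ju)$ has operator norm $\sigma^j_{r_j+1}$.
\end{proof}

With $A=\id$ we recover the usual bound
\begin{align}\label{eq:l2}
\|u-u_{\bs r}\|_0^2\leq\sum_{j=1}^d\sum_{k>r_j}(\sigma_k^j)^2 .
\end{align}

\subsection{Sobolev Spaces}
Let $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. We denote by $J^a$, $J_j^a$ and $J_{[j]}^a$ the Fourier multipliers with symbols $\langle\xi\rangle^a$, $\langle\xi_j\rangle^a$ and $\langle\xi_{[j]}\rangle^a$, where $\xi_{[j]}=(\xi_i)_{i\neq j}$. For $a\in\R$ and $1<b<\infty$, the space $H^{a,b}(\R^n)$ has the norm $\|J^af\|_{L^b}$. For $a\geq0$, $H^{a,b}(\Omega)$ is the space of restrictions, with the quotient norm $\|\cdot\|_{a,b}$. We use three standard facts \cite{Stein, HNVW}. The first two hold also for functions with values in a Hilbert space.
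\begin{enumerate}
\item[(S1)] $\|f\|_{H^{a_1,b_1}}\lesssim\|f\|_{H^{a_0,b_0}}$ if $b_0\leq b_1$ and $a_0-a_1\geq n(1/b_0-1/b_1)$. For $f$ supported in a fixed bounded set, the same holds if $b_0>b_1$ and $a_0\geq a_1$.
\item[(S2)] $\|f\|_{H^{a,b}}\lesssim\|f\|_{H^{a_0,b_0}}^{1-\theta}\|f\|_{H^{a_1,b_1}}^{\theta}$ if $(a,1/b)=(1-\theta)(a_0,1/b_0)+\theta(a_1,1/b_1)$ and $0\leq\theta\leq1$.
\item[(S3)] (Marcinkiewicz) If $m$ is smooth and $\xi^\alpha\partial^\alpha m$ is bounded for all $\alpha\in\{0,1\}^n$, then $m$ is a Fourier multiplier on $L^b(\R^n)$.
\end{enumerate}

Fix an integer $K>s+t+2d$. Let $E_j$ be an extension from $(0,1)$ to $\R$ in the variable $x_j$, obtained by reflection of order $K$ at the endpoints and a cutoff to $[-1,2]$. Put $E=E_1\cdots E_d$. Then $E_j$ is bounded on $L^2$, and
\[
\|Ev\|_{H^{a,b}(\R^d)}\sim\|v\|_{a,b},\qquad 0\leq a\leq K .
\]
This is clear for integer $a$ and follows by interpolation otherwise.

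\subsection{Wavelets}
Let $V_0\subset V_1\subset\cdots\subset L^2(\R)$ be a Daubechies multiresolution of class $C^{K+1}$. Let $W_\ell$ be the orthogonal projection onto $V_{\ell+1}\ominus V_\ell$ for $\ell\geq1$, and onto $V_1$ for $\ell=0$. Let $\{\Psi_\lambda\}$ be the associated isotropic orthonormal basis of $L^2(\R^d)$. Every $\Psi_\lambda$ is a compactly supported elementary tensor. Those of level $|\lambda|=\ell\geq1$ span $V_{\ell+1}^{\otimes d}\ominus V_\ell^{\otimes d}$, and those of level $0$ span $V_1^{\otimes d}$.

Write $c_\lambda(f)=\dpair f{\Psi_\lambda}$, and let $\chi_\lambda$ be the indicator of the dyadic cube of side $2^{-|\lambda|}$ attached to $\lambda$. For $|a|\leq K$ and $1<b<\infty$ one has \cite[Chapter 6]{Meyer}
\begin{align}\label{eq:square}
\|f\|_{H^{a,b}(\R^d)}\sim\|S_af\|_{L^b},\qquad
S_af:=\Big(\sum_\lambda 2^{2|\lambda|(a+d/2)}c_\lambda(f)^2\chi_\lambda\Big)^{1/2}.
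\end{align}
In particular, if $f$ involves only the level $\ell$, then
\begin{align}\label{eq:level}
\|f\|_{H^{a,b}}\sim2^{\ell a}\|f\|_{L^b}\sim2^{\ell(a+d/2-d/b)}\Big(\sum_\lambda|c_\lambda(f)|^b\Big)^{1/b}.
\end{align}
We abbreviate $\|f\|_{[\alpha,b]}:=\|f\|_{H^{\alpha-d/2+d/b,\,b}(\R^d)}$, so that $\|\Psi_\lambda\|_{[\alpha,b]}\sim2^{|\lambda|\alpha}$. The next lemma is a known refined Sobolev inequality \cite{GMO, BM}. We recall the short proof.

\begin{lemma}\label{lem:gn}
Let $\alpha\geq0$, $1<b_0\leq b_1<\infty$ and $\theta=b_0/b_1$. If $|c_\lambda(f)|\leq\mu$ for all $\lambda$, then
\[
\|f\|_{[\theta\alpha,b_1]}\lesssim\mu^{1-\theta}\|f\|_{[\alpha,b_0]}^\theta ,
\]
provided that the smoothness indices lie in $[-K,K]$.
\end{lemma}
\begin{proof}
We may assume $\theta<1$. Put $a=\alpha+d/b_0>0$ and $S=S_{a-d/2}f$. The function $h_\ell=(\sum_{|\lambda|=\ell}c_\lambda(f)^2\chi_\lambda)^{1/2}$ satisfies $h_\ell\lesssim\min\{\mu,2^{-\ell a}S\}$ pointwise. Summing two geometric series gives
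\[
S_{\theta a-d/2}f\leq\sum_\ell2^{\ell\theta a}h_\ell\lesssim\mu^{1-\theta}S^\theta .
\]
Take $L^{b_1}$-norms and use \eqref{eq:square}, noting that $\theta a=\theta\alpha+d/b_1$.
\end{proof}

\section{Low-Rank Approximations in $H^1$}\label{sec:h1}
\subsection{Error of the HOSVD}
For $d=2$ the identity in the next theorem is known \cite{Singler, LS}, and convergence for general $d$ can also be deduced from the stability result of \cite{Linf}. What matters here is the form of the bound, which involves the \emph{right} singular functions as well as the left ones.

\begin{theorem}\label{thm:h1}
Let $u\in H^1(\Omega)$. Then $\psi_k^j$ and $\phi_k^j$ belong to $H^1$, and for every $j$ and every $r_j\geq0$
\begin{align}\label{eq:onemode}
\|u-P_ju\|_1^2=\sum_{k>r_j}(\sigma_k^j)^2\left(1+\|\nabla\psi_k^j\|_0^2+\|\nabla\phi_k^j\|_0^2\right)\leq\|u\|_1^2 .
\end{align}
Moreover,
\begin{align}\label{eq:h1bound}
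\|u-u_{\bs r}\|_1^2\leq\sum_{j=1}^d\sum_{k>r_j}(\sigma_k^j)^2\left(1+\|\nabla\psi_k^j\|_0^2+\|\nabla\phi_k^j\|_0^2\right),
\end{align}
and the right-hand side tends to zero as $\min_jr_j\to\infty$.
\end{theorem}
\begin{proof}
We have $\sigma_k^j\psi_k^j=\int_{\Omega_{[j]}}u\,\phi_k^j$. Hence $\psi_k^j\in H^1$ and $\sigma_k^j\partial_j\psi_k^j=\int_{\Omega_{[j]}}\partial_ju\,\phi_k^j$. The projection onto the closed span of all $\phi_k^j$ fixes $u$ and commutes with $\partial_j$, so it fixes $\partial_ju$. Therefore
\[
\partial_ju=\sum_k\sigma_k^j\,\partial_j\psi_k^j\otimes\phi_k^j ,
\]
an orthogonal series in $L^2$. Exchanging the two factors gives the orthogonal series $\partial_iu=\sum_k\sigma_k^j\psi_k^j\otimes\partial_i\phi_k^j$ for $i\neq j$. This proves \eqref{eq:onemode}.

For \eqref{eq:h1bound}, add up Lemma \ref{lem:split}(i) for $A=\id,\partial_1,\ldots,\partial_d$. The right-hand side of \eqref{eq:h1bound} consists of tails of convergent series.
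\end{proof}

Equality holds in \eqref{eq:h1bound} if only one mode is truncated, so the constant one is optimal. The proof of \cite[Theorem 4.4]{AN1} asserts that $\|u-u_{\bs r}\|_1$ and $\eta_{\bs r}(u)$ are comparable with constants independent of $u$. For $d\geq3$ this fails in both directions, already for functions of finite rank.

\begin{proposition}\label{prop:counter}
Let $d\geq3$ and $\bs r=(1,\ldots,1)$. On smooth functions of Tucker rank at most $(2,\ldots,2)$, the quotient $\|u-u_{\bs r}\|_1/\eta_{\bs r}(u)$ takes arbitrarily large and arbitrarily small values.
\end{proposition}
\begin{proof}
Let $h_0=1$ and $h_n(x)=\sqrt2\cos(\pi nx)$. In the variables $x_2,\ldots,x_d$ put
\[
z_1=h_0^{\otimes(d-1)},\qquad z_2=h_1\otimes h_1\otimes h_0^{\otimes(d-3)} .
\]
For $u=h_n\otimes(2z_1+z_2)$ we have $u-u_{\bs r}=h_n\otimes z_2$. The error is at least $\pi n$, whereas $\eta_{\bs r}(u)^2=2\|h_1\|_1^2$.

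Next let $a_\pm=(h_0\pm h_n)/\sqrt2$ and $u=a_+\otimes z_1+n^{-1}h_0\otimes z_2$, with $n$ large. In modes $2$ and $3$ the leading singular function is $h_0$, so $u_{\bs r}=P_1a_+\otimes z_1$. In the basis $a_+,a_-$,
\[
\mc M_1(u)\mc M_1(u)^*=\begin{pmatrix}1&0\\0&0\end{pmatrix}+\frac1{2n^2}\begin{pmatrix}1&1\\1&1\end{pmatrix}.
\]
Thus $\sigma_2^1\sim n^{-1}$ and, up to signs, $\psi_1^1=a_++O(n^{-2})$ and $\psi_2^1=a_-+O(n^{-2})$ in $L^2$. On the span of $h_0$ and $h_n$ we have $\|\cdot\|_1\lesssim n\|\cdot\|_0$. It follows that $\eta_{\bs r}(u)\geq\sigma_2^1\|\psi_2^1\|_1\gtrsim1$, while
\[
\|u-u_{\bs r}\|_1\lesssim\|a_+-P_1a_+\|_1+n^{-1}\lesssim n^{-1}.\qedhere
\]
\end{proof}

\subsection{Minimal Subspaces}
For $u\in H^1(\Omega)$, the minimal subspace $\Umin_j(u)$ of \cite{AN1} is the $H^1(\Omega_j)$-closure of the span of the functions $\int_{\Omega_{[j]}}u\,z$, where $z\in L^2(\Omega_{[j]})$ is an elementary tensor. In \cite[Section 3.2]{AN1} the following statement is proved under an additional assumption, and it is conjectured to fail in general.

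\begin{proposition}
Every $u\in H^1(\Omega)$ lies in the $H^1$-closure of the algebraic tensor product of the spaces $\Umin_j(u)$.
\end{proposition}
\begin{proof}
The map $z\mapsto\int_{\Omega_{[j]}}u\,z$ is bounded from $L^2(\Omega_{[j]})$ to $H^1(\Omega_j)$, and elementary tensors span a dense subspace. Hence $\psi_k^j\in\Umin_j(u)$, and $u_{\bs r}$ lies in the algebraic tensor product. Now apply Theorem \ref{thm:h1}.
\end{proof}

\section{$H^{t,q}$-Error Analysis of $L^2$-SVD}\label{sec:main}
From now on we assume \eqref{eq:standing} and use the exponents \eqref{eq:exponents}--\eqref{eq:beta}. Explicitly,
\[
\kappa=\begin{cases}s-d(\frac1p-\frac12),&p\leq2,\\ s+\frac12-\frac1p,&p\geq2,\end{cases}
\qquad
\tau=\begin{cases}t+\frac12-\frac1q,&q\leq2,\\ t+d(\frac12-\frac1q),&q\geq2.\end{cases}
\]
Thus $\kappa>0$ and $\rho>1/2$. Moreover,
\begin{align}\label{eq:equiv}
s-t\geq\gamma\iff\bar s-\bar t\geq\left(\tfrac1p-\tfrac1q\right)_+\iff\tau\leq\tau_1:=\rho-\max\left\{\tfrac1p,\tfrac1q\right\}.
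\end{align}

\subsection{Convergence}
For $a\geq0$ and $1<b<\infty$ define
\[
|v|_{a,b}:=\sum_{j=1}^d\|J_j^aE_jv\|_{L^b(\R;\,L^2(\Omega_{[j]}))}.
\]
If $v\preceq u$, then $J_j^aE_jv=R_jJ_j^aE_ju$, and so
\begin{align}\label{eq:monotone}
|v|_{a,b}\leq|u|_{a,b},\qquad |u-v|_{a,b}\leq2|u|_{a,b}.
\end{align}
Truncation thus costs nothing in these norms. The three terms of $\gamma$ arise from the three embeddings in the next lemma.

\begin{lemma}\label{lem:embed}
Let $a,a_1\geq0$, $1<b,b_1<\infty$ and $\nu=(d-1)(1/2-1/b)_+$. Then
\begin{enumerate}
\item[(i)] $|u|_{\bar s,p}\lesssim\|u\|_{s,p}$;
\item[(ii)] $\|Ev\|_{H^{a-\nu,b}(\R^d)}\lesssim|v|_{a,b}$;
\item[(iii)] $|v|_{a_1,b_1}\lesssim|v|_{a,b}$ if $a-a_1\geq(1/b-1/b_1)_+$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider the positive smooth functions $m$ with $|\xi^\alpha\partial^\alpha m|\lesssim m$ for every $\alpha$. This class contains all real powers of $\langle\xi\rangle$, $\langle\xi_j\rangle$ and $\langle\xi_{[j]}\rangle$, and it is closed under sums, products and quotients. By (S3), its bounded members are multipliers.

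(i) For $g$ on $\R^{d-1}$ we have $\|g\|_{L^2(\Omega_{[j]})}\lesssim\|J_{[j]}^{s-\bar s}g\|_{L^p(\R^{d-1})}$. This is (S1) if $p<2$ and H\"older's inequality otherwise. Since $E_ju$ is a restriction of $Eu$,
\[
\|J_j^{\bar s}E_ju\|_{L^p(\R;L^2(\Omega_{[j]}))}\lesssim\|J_j^{\bar s}J_{[j]}^{s-\bar s}Eu\|_{L^p(\R^d)}\lesssim\|J^sEu\|_{L^p(\R^d)}.
\]
The last step uses the bounded symbol $\langle\xi_j\rangle^{\bar s}\langle\xi_{[j]}\rangle^{s-\bar s}\langle\xi\rangle^{-s}$.

(ii) Write
\[
\langle\xi\rangle^{a-\nu}=\sum_{j=1}^dm_j(\xi)\,\langle\xi_{[j]}\rangle^{-\nu}\langle\xi_j\rangle^a,\qquad
m_j(\xi):=\frac{\langle\xi\rangle^{a-\nu}\langle\xi_{[j]}\rangle^{\nu}}{\sum_i\langle\xi_i\rangle^a}.
\]
The $m_j$ are bounded because $a,\nu\geq0$. Therefore
\[
\|J^{a-\nu}Ev\|_{L^b}\lesssim\sum_j\|J_{[j]}^{-\nu}J_j^aEv\|_{L^b}\lesssim\sum_j\|J_j^aEv\|_{L^b(\R;L^2(\R^{d-1}))}.
\]
In the second step we used (S1) in $d-1$ variables if $b>2$. If $b\leq2$, we used H\"older's inequality and the bounded support in these variables. Finally, the $E_i$ with $i\neq j$ commute with $J_j^a$ and are bounded on $L^2$.

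(iii) Apply (S1) with $n=1$ to the compactly supported $L^2(\Omega_{[j]})$-valued function $E_jv$.
\end{proof}

\begin{proposition}\label{prop:conv}
Let $s-t\geq\gamma$ and $u\in H^{s,p}(\Omega)$. If $v_n\preceq u$ and $v_n\to u$ in $L^2(\Omega)$, then $\|v_n\|_{t,q}\lesssim\|u\|_{s,p}$ and $v_n\to u$ in $H^{t,q}(\Omega)$.
\end{proposition}
\begin{proof}
By Lemma \ref{lem:embed}, \eqref{eq:equiv} and \eqref{eq:monotone},
\[
\|v_n\|_{t,q}\lesssim|v_n|_{\bar t,q}\leq|u|_{\bar t,q}\lesssim|u|_{\bar s,p}\lesssim\|u\|_{s,p}.
\]
Fix $j$, write $v_n=R_nu$ with contractions $R_n$ on $L^2(\Omega_{[j]})$, and let $Z$ be the closed span of the $\phi_k^j$. For each $k$,
\[
\sigma_k^j(\id-R_n)\phi_k^j=\int_{\Omega_j}(u-v_n)\psi_k^j\longrightarrow0\quad\text{in }L^2(\Omega_{[j]}).
\]
Hence $R_n\to\id$ strongly on $Z$. The projection onto $Z$ fixes $u$, so $F:=J_j^{\bar t}E_ju$ belongs to $L^q(\R;Z)$. By dominated convergence, $J_j^{\bar t}E_j(u-v_n)=(\id-R_n)F$ tends to zero in $L^q(\R;L^2(\Omega_{[j]}))$. Thus $|u-v_n|_{\bar t,q}\to0$, and Lemma \ref{lem:embed}(ii) finishes the proof.
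\end{proof}

\subsection{Upper Bounds}
In this subsection
\[
\|u\|_{s,p}\leq1,\qquad r=\min_jr_j\geq1,\qquad e=u-u_{\bs r},\qquad f=Ee .
\]
We compare singular values with wavelet coefficients after clipping both at a height $\mu>0$. Sums of this kind are familiar from wavelet thresholding \cite{DJ}. Put
\[
\Phi_\mu^i(v):=\sum_k\min\{\sigma_k(\mc M_i(v)),\mu\}^2,\qquad
\omega_\ell(\mu):=\sum_{|\lambda|\geq\ell}\min\{|c_\lambda(Eu)|,\mu\}^2 .
\]
If $\mc M_i(v')$ has rank at most $n$, the optimality of the truncated SVD gives
\begin{align}\label{eq:phi}
\Phi_\mu^i(v)\leq n\mu^2+\|v-v'\|_0^2 .
\end{align}

\begin{lemma}\label{lem:clip}
If $p\leq2$, then $\sum_{\ell\geq0}2^{\ell\kappa p}\omega_\ell(\mu)\lesssim\mu^{2-p}$ for all $\mu>0$.
\end{lemma}
\begin{proof}
Let $g=\sum_\lambda\min\{|c_\lambda(Eu)|,\mu\}\Psi_\lambda$. Since $\|\cdot\|_{[\kappa,p]}$ is the norm of $H^{s,p}(\R^d)$, \eqref{eq:square} gives $\|g\|_{[\kappa,p]}\lesssim1$. Lemma \ref{lem:gn} yields $\|g\|^2_{[\kappa p/2,2]}\lesssim\mu^{2-p}$. As $\kappa>0$,
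\[
\sum_\ell2^{\ell\kappa p}\omega_\ell(\mu)\lesssim\sum_\lambda2^{|\lambda|\kappa p}c_\lambda(g)^2\sim\|g\|^2_{[\kappa p/2,2]}.\qedhere
\]
\end{proof}

The first estimate in the next lemma is of classical type, cf.\ \cite{BS, Tem}.

\begin{lemma}\label{lem:decay}
We have $\sigma_k^j\lesssim k^{-\rho}$, $\|e\|_0\lesssim r^{1/2-\rho}$ and $\sup_\lambda|c_\lambda(f)|\lesssim r^{-\rho}$.
\end{lemma}
\begin{proof}
For $p>2$ we have $H^{s,p}(\Omega)\subset H^{s,2}(\Omega)$, and $\rho$ is the same for both spaces. So let $p\leq2$ and $0<\mu\leq1$. Let $v'$ be the restriction to $\Omega$ of the sum of those terms $c_\lambda(Eu)\Psi_\lambda$ for which $|\lambda|<\ell$ or $|c_\lambda(Eu)|>\mu$. The levels below $\ell$ contribute $O(2^\ell)$ to the rank of $\mc M_j(v')$, and each further term contributes at most one. By \eqref{eq:phi} and Lemma \ref{lem:clip},
\[
\Phi_\mu^j(u)\lesssim2^\ell\mu^2+\omega_\ell(\mu)\lesssim2^\ell\mu^2+2^{-\ell\kappa p}\mu^{2-p}.
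\]
Choose $2^\ell\sim\mu^{-1/\rho}$. Since $\rho=\kappa+1/p$, both terms are of order $\mu^{2-1/\rho}$. Hence at most $O(\mu^{-1/\rho})$ singular values are $\geq\mu$. Together with $\sigma_1^j\leq\|u\|_0\lesssim1$, this proves the first estimate.

The second follows from \eqref{eq:l2} and $\rho>1/2$. The third follows from Lemma \ref{lem:split}(ii), because $c_\lambda(f)=\dpair e{E^*\Psi_\lambda}$ and $E^*\Psi_\lambda$ is an elementary tensor of bounded norm.
\end{proof}

For $p<2$ we need an estimate of the error in a Hilbert norm of positive order.

\begin{lemma}\label{lem:hilbert}
If $p<2$ and $\mu=r^{-\rho}$, then $|e|_{\kappa p/2,\,2}\lesssim\mu^{1-p/2}$.
\end{lemma}
\begin{proof}
Fix $j$ and $\ell$, and let $A=W_\ell E_j$ act in $x_j$. We have $W_\ell\Psi_\lambda=0$ for $|\lambda|<\ell$. Hence $Au$ is the restriction to $\R\times\Omega_{[j]}$ of
\[
\sum_{|\lambda|\geq\ell}c_\lambda(Eu)\,W_\ell\Psi_\lambda .
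\]
Every term is an elementary tensor. Apply \eqref{eq:phi}, with $v'$ made of the terms with $|c_\lambda(Eu)|>\mu$. This gives $\Phi_\mu^i(Au)\leq\omega_\ell(\mu)$ for every $i$.

Now consider $Y_i=A(u-P_iu)$. It equals $(\id-P_i)Au$ if $i\neq j$ and $(\id-Q_j)Au$ if $i=j$. In both cases $\mc M_i(Y_i)$ is the product of $\mc M_i(Au)$ and an orthogonal projection, so its singular values are at most those of $\mc M_i(Au)$. They are also at most $\|A\|\sigma^i_{r_i+1}\lesssim\mu$, by Lemma \ref{lem:decay}. Therefore
\[
\|Y_i\|_0^2\lesssim\Phi_\mu^i(Au)\leq\omega_\ell(\mu),
\]
and Lemma \ref{lem:split}(i) gives $\|W_\ell E_je\|_0^2\lesssim\omega_\ell(\mu)$. By the univariate version of \eqref{eq:square} with $b=2$ and by Lemma \ref{lem:clip},
\[
|e|_{\kappa p/2,2}^2\sim\sum_j\sum_\ell2^{\ell\kappa p}\|W_\ell E_je\|_0^2\lesssim\mu^{2-p}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:upper}
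If $s-t\geq\gamma$, then $\|e\|_{t,q}\lesssim r^{-\beta}$.
\end{proposition}
\begin{proof}
Let $\mu=r^{-\rho}$ and
\[
\mc N(\alpha):=\|f\|_{H^{t+\alpha-\tau,\,q}(\R^d)} ,
\]
so that $\|e\|_{t,q}\leq\mc N(\tau)$. For $q\geq2$ we have $\mc N(\alpha)=\|f\|_{[\alpha,q]}$. By Lemma \ref{lem:embed}(ii),
\begin{align}\label{eq:Nslice}
\mc N(\alpha)\lesssim|e|_{\alpha-1/2+1/q,\,q}\qquad\text{if }\alpha-\tfrac12+\tfrac1q\geq0 .
\end{align}
Also $|e|_{\bar s,p}\lesssim1$, by \eqref{eq:monotone} and Lemma \ref{lem:embed}(i). For $\tau_1$ from \eqref{eq:equiv} we have $\tau_1-1/2+1/q=\bar s-(1/p-1/q)_+\geq\bar t\geq0$. Hence Lemma \ref{lem:embed}(iii) gives
\begin{align}\label{eq:top}
\mc N(\tau_1)\lesssim1 .
\end{align}

\emph{Step 1.} Let $q>p$ and $\tau_2:=\kappa p/q$. We claim that
\begin{align}\label{eq:middle}
\mc N(\tau_2)\lesssim\mu^{1-p/q}.
\end{align}
Recall from Lemma \ref{lem:decay} that $|c_\lambda(f)|\lesssim\mu$. There are three cases.

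If $2\leq p<q$, then $\|f\|_{[\kappa,p]}\lesssim|e|_{\bar s,p}\lesssim1$ by Lemma \ref{lem:embed}(ii), and Lemma \ref{lem:gn} gives \eqref{eq:middle}.

If $p<2\leq q$, then $\|f\|_{[\kappa p/2,2]}\lesssim\mu^{1-p/2}$ by Lemmas \ref{lem:embed}(ii) and \ref{lem:hilbert}. Lemma \ref{lem:gn} gives
\[
\mc N(\tau_2)\lesssim\mu^{1-2/q}\mu^{(1-p/2)2/q}=\mu^{1-p/q}.
\]

If $p<q<2$, write $1/q=(1-\theta)/p+\theta/2$ and put $a=(1-\theta)\bar s+\theta\kappa p/2$. Then $a=\tau_2-1/2+1/q$ and $\theta(1-p/2)=1-p/q$. By \eqref{eq:Nslice}, (S2) and Lemma \ref{lem:hilbert},
\[
\mc N(\tau_2)\lesssim|e|_{a,q}\lesssim|e|_{\bar s,p}^{1-\theta}\,|e|_{\kappa p/2,2}^{\theta}\lesssim\mu^{1-p/q}.
\]

\emph{Step 2.} Suppose that $q>p$ and $\tau\geq\tau_2$. Then $\tau_2\leq\tau\leq\tau_1=\kappa$. Interpolating between \eqref{eq:top} and \eqref{eq:middle} by (S2), we obtain
\[
\mc N(\tau)\lesssim\mu^{1-\tau/\kappa}=r^{-\rho(1-\tau/\kappa)}\leq r^{-\beta}.
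\]

\emph{Step 3.} In the remaining cases put $\tau_*=\tau_1$ if $q\leq p$, and $\tau_*=\tau_2$ if $q>p$. Then $\tau\leq\tau_*$. Since $\rho p/q=\tau_2+1/q$, both \eqref{eq:top} and \eqref{eq:middle} take the form
\[
\mc N(\tau_*)\lesssim r^{\tau_*+1/q-\rho}.
\]
Split $f=f_{\mathrm{lo}}+f_{\mathrm{hi}}$, where $f_{\mathrm{lo}}$ collects the levels with $2^\ell\leq r$. By \eqref{eq:square},
\[
\|f_{\mathrm{hi}}\|_{H^{t,q}}\lesssim r^{\tau-\tau_*}\mc N(\tau_*)\lesssim r^{\tau+1/q-\rho}.
\]
The function $f_{\mathrm{lo}}$ is supported in a fixed bounded set. If $q\leq2$, then (S1), $t\geq0$ and Lemma \ref{lem:decay} give
\[
\|f_{\mathrm{lo}}\|_{H^{t,q}}\lesssim\|f_{\mathrm{lo}}\|_{H^{t,2}}\lesssim r^t\|e\|_0\lesssim r^{t+1/2-\rho}=r^{\tau+1/q-\rho}.
\]
If $q>2$, then $\tau>0$, and Lemma \ref{lem:decay} gives
\[
\Big(\sum_\lambda|c_\lambda(f)|^q\Big)^{1/q}\lesssim\|e\|_0^{2/q}\mu^{1-2/q}\lesssim r^{1/q-\rho}.
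\]
By \eqref{eq:level}, $\|f_{\mathrm{lo}}\|_{H^{t,q}}\lesssim\sum_{2^\ell\leq r}2^{\ell\tau}r^{1/q-\rho}\lesssim r^{\tau+1/q-\rho}$. Altogether, $\mc N(\tau)\lesssim r^{-(\rho-\tau-1/q)}\leq r^{-\beta}$.
\end{proof}

\subsection{Lower Bounds}
The examples are assembled from pieces of finite rank.

\begin{definition}[Blocks]
Let $I\subset(0,1)$ be an open interval. A block on $I$ with cut $m$ is a finite sum $w$ of elementary tensors with factors in $C_c^K(I)$ such that all $\mc M_j(w)$ have the same rank, and their singular values satisfy $\sigma_1^j\leq d$ and $\sigma_m^j>\sigma_{m+1}^j$.
\end{definition}

The truncation $w_m$ of such a block is unique. If all singular values of a tensor coincide, a small perturbation can prescribe its leading subspaces.

\begin{lemma}\label{lem:perturb}
Let $X\subset C_c^K(I)$ have dimension $n$, and let $v=\sum_{k=1}^nx_k^1\otimes\cdots\otimes x_k^d$, where each family $\{x_k^j\}_k$ is an orthonormal basis of $X$. Let $P$ be an orthogonal projection in $X$ of rank $m$, $0<m<n$, and put $T=P^{\otimes d}v$. If $d=2$, assume that $(P\otimes\id)v=(\id\otimes P)v$. Then there are blocks $w$ on $I$ with cut $m$, arbitrarily close to $v$ in $H^{s,p}(\Omega)$, such that
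\[
\dpair{w-w_m}{y}=\dpair{v-T}{y}\qquad\text{for all }y\in X^{\otimes d}.
\]
\end{lemma}
\begin{proof}
Let $0<\varepsilon<1$. For $d=2$ take $w=v+\varepsilon T$. In both modes $\mc M_i(w)\mc M_i(w)^*=(\id_X+\varepsilon P)^2$. Hence $w_m=(1+\varepsilon)T$ and $w-w_m=v-T$.

For $d\geq3$, let $y_1,\ldots,y_m$ be an orthonormal basis of the range of $P$. Choose an orthonormal family $z_{j,k}\in C_c^K(I)$, $1\leq j\leq d$, $1\leq k\leq m$, orthogonal to $X$. Let $Y_{j,k}$ be the elementary tensor with the factor $y_k$ in position $j$ and $z_{j,k}$ in all other positions. Put $w=v+\varepsilon\sum_{j,k}Y_{j,k}$.

After the $i$-th factor is deleted, each $Y_{j,k}$ still contains a factor $z_{j,k}$, because $d\geq3$. The shortened tensors are therefore orthonormal, and they are orthogonal to $X^{\otimes(d-1)}$. It follows that
\[
\mc M_i(w)\mc M_i(w)^*=\id_X+\varepsilon^2P+\varepsilon^2P_i',
\]
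where $P_i'$ projects onto the span of the $z_{j,k}$ with $j\neq i$. Thus $w$ is a block with cut $m$, and $w_m=P^{\otimes d}w=T$. Finally, $w-v$ is orthogonal to $X^{\otimes d}$.
\end{proof}

The two exponents in \eqref{eq:beta} come from the two kinds of blocks in the next lemma. Here the constants may also depend on $I$.

\begin{lemma}\label{lem:blocks}
Let $I\subset(0,1)$ be an open interval, and let $N$ be a sufficiently large power of two.
\begin{enumerate}
\item[(i)] For $0\leq n\leq N$ there is a function $B_n$ supported in $I^d$ with $\|B_n\|_{s,p}\lesssim N^\rho$, such that each $\mc M_j(B_n)$ has rank $n$ and all its positive singular values equal one.
\item[(ii)] There is a block $w$ on $I$ with cut $N/2$ such that $\|w\|_{s,p}\lesssim N^\rho$ and $\|w-w_{N/2}\|_{t,q}\gtrsim N^{\tau+1/q}$.
\item[(iii)] There is a block $w$ on $I$ with cut $1$ such that $\|w\|_{s,p}\lesssim N^\kappa$ and $\|w-w_1\|_{L^\infty}\gtrsim N^{d/2}$. If $q>p$, it also satisfies $\|w-w_1\|_{t,q}\gtrsim N^\tau$.
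\end{enumerate}
\end{lemma}
\begin{proof}
Choose a level $\ell$ with $2^\ell\sim N$ and univariate wavelets $\delta_1,\ldots,\delta_N$ of level $\ell$ with disjoint supports in $I$. Then $\|\delta_k\|_{L^b}\sim N^{1/2-1/b}$ for $1\leq b\leq\infty$. Suppose that $y$ is supported in $\Omega$ and is a combination of the $\Psi_\lambda$ of level $\ell$. By \eqref{eq:level} and the duality of $H^{t,q}(\R^d)$ and $H^{-t,q'}(\R^d)$, where $1/q+1/q'=1$,
\begin{align}\label{eq:test}
\|y\|_{s,p}\lesssim N^s\|y\|_{L^p},\qquad
\|v\|_{t,q}\gtrsim N^t\,\frac{|\dpair vy|}{\|y\|_{L^{q'}}}\quad\text{for all }v\in H^{t,q}(\Omega).
\end{align}

Let $\mathsf H$ be the normalized Sylvester--Hadamard matrix of order $N$. It is symmetric and orthogonal, with entries $\pm N^{-1/2}$ and trace zero. We let it act on $X=\operatorname{span}\{\delta_k\}$ through this basis. Define
\[
D_n=\sum_{k=1}^n\delta_k^{\otimes d},\qquad G_n=\sum_{k=1}^n\delta_k\otimes(\mathsf H\delta_k)^{\otimes(d-1)} .
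\]
The function $D_n$ is concentrated near the diagonal. The function $G_n$ is flat: its nonzero coefficients in the product basis have modulus $N^{-(d-1)/2}$. Since the supports of the $\delta_k$ are disjoint,
\begin{align}\label{eq:DG}
\|D_n\|_{L^b}\lesssim N^{1/b+d(1/2-1/b)},\qquad\|G_n\|_{L^\infty}\lesssim N^{1/2}.
\end{align}

(i) Take $B_n=D_n$ if $p<2$ and $B_n=G_n$ if $p\geq2$. The norm bound follows from \eqref{eq:test} and \eqref{eq:DG}.

(ii) Write $D=D_N$ and $G=G_N$. The projection $P=(\id_X+\mathsf H)/2$ has rank $N/2$ and satisfies $P\mathsf H=P$. Hence the concentrated and the flat tensor have the same projection,
\[
T:=P^{\otimes d}D=P^{\otimes d}G,\qquad\dpair TD=\dpair TG=\|T\|_0^2=\sum_{k,l}P_{kl}^d .
\]
For $d=2$ the last sum is $N/2$. For $d\geq3$ the diagonal terms give $2^{-d}N+O(N^{1/2})$, and the others give $O(N^{2-d/2})=O(N^{1/2})$. On the other hand,
\[
\|D\|_0^2=\|G\|_0^2=N,\qquad\dpair DG=\sum_k\mathsf H_{kk}^{d-1}=O(N^{1/2}).
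\]
For large $N$ we conclude that
\[
|\dpair{v-T}{y}|\gtrsim N\qquad\text{for all }v,y\in\{D,G\}.
\]

Apply Lemma \ref{lem:perturb} to $v=B_N$. For $d=2$ its hypothesis holds, since the coefficient matrices $\id_X$ and $\mathsf H$ commute with $P$. We obtain a block $w$ with $\|w\|_{s,p}\lesssim N^\rho$. If $q\leq2$, then \eqref{eq:test} with $y=G$ gives $\|w-w_{N/2}\|_{t,q}\gtrsim N^{t+1/2}$. If $q\geq2$, the choice $y=D$ gives the lower bound $N^{t+d(1/2-1/q)+1/q}$. In both cases the exponent is $\tau+1/q$.

(iii) Fix a univariate wavelet $g$ supported in $I$, and let $N$ be so large that $\ell$ exceeds its level. Put $\delta=\delta_1$. Then $g$ and $\delta$ are orthonormal and $g\in V_\ell$. Let $y_0=\delta^{\otimes d}$, and for $1\leq j\leq d$ let $y_j$ have the factor $\delta$ in position $j$ and $g$ elsewhere. All these functions belong to level $\ell$, so \eqref{eq:test} applies to them. We have
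\[
\|y_0\|_{L^b}\sim N^{d(1/2-1/b)},\qquad\|y_j\|_{L^b}\sim N^{1/2-1/b}.
\]

If $p\geq2$, take $w=g^{\otimes d}+y_1+\cdots+y_d$. Then $\|w\|_{s,p}\lesssim N^\kappa$. In the basis $g,\delta$,
\[
\mc M_j(w)\mc M_j(w)^*=\begin{pmatrix}d&1\\1&1\end{pmatrix}\qquad\text{for all }j .
\]
So $w$ is a block with cut $1$. The leading singular function is $z=a_1g+a_2\delta$, with $a_1,a_2>0$ depending only on $d$. Therefore $w_1=(a_1^d+da_1^{d-1}a_2)z^{\otimes d}$. As $\dpair w{y_0}=0$, we get $|\dpair{w-w_1}{y_0}|\gtrsim1$.

If $p<2$, take $v=g^{\otimes d}+y_0$, so that $\|v\|_{s,p}\lesssim N^\kappa$. Apply Lemma \ref{lem:perturb} in the span of $g$ and $\delta$, with $P$ the projection onto the multiples of $g+\delta$. Here $T=2^{1-d}(g+\delta)^{\otimes d}$, and the resulting block satisfies
\[
\dpair{w-w_1}{y_0}=1-2^{1-d},\qquad\dpair{w-w_1}{y_1}=-2^{1-d}.
\]

In both cases, testing with $y_0$ gives $\|w-w_1\|_{L^\infty}\gtrsim N^{d/2}$. For $q\geq2$ it also gives $\|w-w_1\|_{t,q}\gtrsim N^\tau$, by \eqref{eq:test}. If $p<q<2$, we test with $y_1$ instead.
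\end{proof}

\subsection{Thresholds and Rates}
We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $d\geq2$, $\Omega=(0,1)^d$, $1<p,q<\infty$, $t\geq0$ and $s>d(1/p-1/2)_+$. Let $\rho,\kappa,\gamma,\beta$ be given by \eqref{eq:exponents}--\eqref{eq:beta}.
\begin{enumerate}
\item[(i)] If $s-t\geq\gamma$, then $\|u-u_{\bs r}\|_{t,q}\to0$ as $\min_jr_j\to\infty$ for every $u\in H^{s,p}(\Omega)$, and
\[
\sup_{\|u\|_{s,p}\leq1}\|u-u_r\|_{t,q}\sim r^{-\beta},\qquad r\in\N .
\]
\item[(ii)] If $s-t<\gamma$, there is $u\in H^{s,p}(\Omega)$ with $\sup_r\|u_r\|_{t,q}=\infty$.
\item[(iii)] If $\kappa>d/2$, then
\[
\sup_{\|u\|_{s,p}\leq1}\|u-u_r\|_{L^\infty(\Omega)}\sim r^{-\rho\left(1-\frac d{2\kappa}\right)},\qquad r\in\N .
\]
\end{enumerate}
The upper bounds in (i) and (iii) also hold for $u_{\bs r}$, with $r=\min_jr_j$.
\end{theorem}
\begin{proof}
Suppose that several functions are supported in cubes $I^d$ with pairwise disjoint intervals $I$. Their left singular functions are then mutually orthogonal, and so are their right singular functions. In every mode, the SVD of the sum is therefore the union of the individual SVDs. We use this in all three parts.

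(i) Convergence follows from \eqref{eq:l2} and Proposition \ref{prop:conv}. The upper bound is Proposition \ref{prop:upper}. The supremum is positive for each $r$, since the unit ball contains functions of rank greater than $r$. It thus suffices to prove the lower bound for large $r$.

Let $N$ be the power of two with $r\leq N<2r$. Let $w$ be a block on $(0,1/2)$ with cut $m\leq r$ and $\|w\|_{s,p}\lesssim r^\rho$. Take $B_{r-m}$ from Lemma \ref{lem:blocks}(i) on $(1/2,1)$, and put
\[
u=w+2d\,B_{r-m}.
\]
The $r-m$ singular values of the second term exceed all those of $w$. Hence
\begin{align}\label{eq:ballast}
\|u\|_{s,p}\lesssim r^\rho,\qquad u-u_r=w-w_m .
\end{align}
With the block from Lemma \ref{lem:blocks}(ii), the supremum is $\gtrsim r^{\tau+1/q-\rho}$.

This suffices unless the second entry in \eqref{eq:beta} is strictly smaller than the first, which happens exactly if $\tau>\kappa p/q$. In that case $q>p$, because $\tau\leq\tau_1\leq\kappa$. We then take the block from Lemma \ref{lem:blocks}(iii), with $N$ replaced by a power of two $N'\sim r^{\rho/\kappa}$. It has norm $\lesssim r^\rho$, and \eqref{eq:ballast} shows that the supremum is $\gtrsim r^{\rho\tau/\kappa-\rho}$.

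(ii) By \eqref{eq:equiv}, either $q\leq p$ and $\tau+1/q>\rho$, or $q>p$ and $\tau>\kappa$. So, by Lemma \ref{lem:blocks}(ii) or (iii), every interval carries blocks $w$ with some cut $m$ for which $\|w-w_m\|_{t,q}/\|w\|_{s,p}$ is arbitrarily large.

Fix disjoint open intervals $I_1,I_2,\ldots$ in $(0,1)$. Choose inductively positive multiples $w^n$ of blocks on $I_n$, with cuts $m_n$ and ranks $k_n$, such that
\[
\|w^n\|_{s,p}\leq2^{-n},\qquad\|w^n-w^n_{m_n}\|_{t,q}\geq n,
\]
and such that all singular values of $w^n$ are smaller than all positive singular values of $w^1,\ldots,w^{n-1}$. The last condition holds once $\|w^n\|_{s,p}$ is small enough, because $\|w^n\|_0\lesssim\|w^n\|_{s,p}$.

Put $u=\sum_nw^n\in H^{s,p}(\Omega)$. For $r=k_1+\cdots+k_{n-1}+m_n$ and $r'=k_1+\cdots+k_n$ we have
\[
u_{r'}-u_r=w^n-w^n_{m_n}.
\]
Hence the truncations of $u$ are unbounded in $H^{t,q}(\Omega)$.

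(iii) Let $\|u\|_{s,p}\leq1$, $e=u-u_{\bs r}$, $f=Ee$, $\mu=r^{-\rho}$ and $b=\max\{p,2\}$. By Lemma \ref{lem:embed} and \eqref{eq:monotone},
\[
\|f\|_{[\kappa,b]}\lesssim|e|_{\kappa-1/2+1/b,\,b}\lesssim|e|_{\bar s,p}\lesssim1 .
\]
Together with \eqref{eq:square} and Lemma \ref{lem:decay}, this gives $|c_\lambda(f)|\lesssim\min\{\mu,2^{-|\lambda|\kappa}\}$. The supports of the wavelets of one level have bounded overlap. Since $\kappa>d/2$,
\[
\|f\|_{L^\infty}\lesssim\sum_{\ell\geq0}2^{\ell d/2}\min\{\mu,2^{-\ell\kappa}\}\lesssim\mu^{1-d/(2\kappa)} .
\]
The lower bound follows from \eqref{eq:ballast} with the block from Lemma \ref{lem:blocks}(iii) and $N'\sim r^{\rho/\kappa}$.
\end{proof}

\begin{remark}
On the threshold $s-t=\gamma$ we have $\beta=0$. The truncations of each function converge, but not uniformly on the unit ball. The setting of \cite{AN1}, namely $s=t=1$ and $p=q=2$, is such a case.

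For $p=q$ we have $\gamma=(d-1)|1/2-1/p|$, and $\beta=s-t-\gamma$ whenever $s-t\geq\gamma$. In particular, among the spaces $W^{1,p}(\Omega)$ with $1<p<\infty$ and $d(1/p-1/2)<1$, only $H^1(\Omega)$ has the property that the truncations of each of its elements converge in its own norm.
\end{remark}

\begin{remark}
For $p=2$ and $s>d/2$, the exponent in part (iii) is
\[
s-\frac d2+\frac12\Big(1-\frac d{2s}\Big).
\]
The Gagliardo--Nirenberg argument of \cite{Linf}, combined with the optimal $L^2$-rate $r^{-s}$, yields $s-d/2$. The gain comes from Lemma \ref{lem:split}(ii): a wavelet coefficient of the error is controlled by the first discarded singular values, which are smaller than the whole tails.
\end{remark}

\begin{remark}
By Proposition \ref{prop:conv}, the condition $s-t\geq\gamma$ is sufficient for every $L^2$-convergent scheme made of successive SVD truncations, including the tensor train SVD. Its necessity and the rate $r^{-\beta}$ are proved here only for the HOSVD. We have not tracked the dependence of the constants in Theorem \ref{thm:main} on $d$.
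\end{remark}

\end{document}
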